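\documentclass{scrartcl}
\usepackage{lmodern}
\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[authoryear,round]{natbib}
\usepackage{parskip}

\newtheorem{thm}{Theorem}
\newtheorem{cor}{Corollary}
\newtheorem{prop}{Proposition}
\newtheorem{lem}{Lemma}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Es}{\mathbb{E}_{\star}}
\newcommand{\Vs}{\mathbb{V}_{\star}}
\newcommand{\V}{\mathbf{V}}
\newcommand{\VN}{\mathbf{V}^{\mathrm{NCE}}}
\newcommand{\VI}{\mathbf{V}^{\mathrm{IS}}}
\newcommand{\VM}{\mathbf{V}^{\mathrm{MLE}}}
\newcommand{\pN}{\varphi^{\mathrm{NCE}}}
\newcommand{\pI}{\varphi^{\mathrm{IS}}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\dd}{\mathrm{d}}

\title{Noise contrastive estimation with Markov chain noise: sharp comparison with MC-MLE}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
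Noise contrastive estimation (NCE) and Monte Carlo maximum likelihood (MC-MLE)
fit an un-normalised model with the help of an artificial sample.
\citet{rdc} proved that NCE has the smaller asymptotic variance when this sample
is IID, and conjectured the same for MCMC samples. We find the sharp form of
their theorem for Markov chains with a spectral gap, reversible or not. Let
$\alpha$ and $\beta$ be the extreme integrated autocorrelation times of the
chain, with $\beta\ge1$ (which is automatic on infinite state spaces), and let
$K=(\alpha+\beta)^2/(4\alpha\beta)$. The variance of NCE is at most $K$ times
that of MC-MLE, and this constant is optimal for each individual kernel. We
also determine how far the gain of NCE can move from its IID value; in
particular, NCE keeps its advantage whenever the IID gain is at least $4K-3$.
The conjecture itself fails for every kernel with $\alpha<\beta$, at every ratio
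of sample sizes. On non-atomic spaces, we classify all the pairs of a contrastive
loss and a kernel which dominate MC-MLE, and we compute the limit of the
worst-case variance ratio as the artificial sample becomes much larger than the
data set.
\end{abstract}

\section{Introduction}

Let $Y_1,\ldots,Y_n$ be IID observations from a member of the family of
densities
\[
f_\theta(x)=\frac{h_\theta(x)}{\mathcal Z(\theta)},\qquad
\mathcal Z(\theta)=\int_{\mathcal X}h_\theta(x)\,\mu(\dd x),
\]
where $h_\theta$ can be evaluated but $\mathcal Z(\theta)$ cannot. A common
remedy is to simulate artificial data-points $X_1,\ldots,X_m$ from a reference
distribution $\pi$, with density $f_\psi=h_\psi/\mathcal Z(\psi)$, and to treat
$\nu=\log\{\mathcal Z(\psi)/\mathcal Z(\theta)\}$ as a free parameter. Write
$\xi=(\theta,\nu)$ and $w_\xi=e^\nu h_\theta/h_\psi$. The MC-MLE of
\citet{geyer} maximises
\begin{equation}\label{eq:is}
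\frac1n\sum_{i=1}^n\log w_\xi(Y_i)-\frac1m\sum_{j=1}^m w_\xi(X_j).
\end{equation}
The NCE estimator of \citet{gh} maximises the logistic criterion
\begin{equation}\label{eq:nce}
\sum_{i=1}^n\log q_\xi(Y_i)+\frac1c\sum_{j=1}^m\log\{1-q_\xi(X_j)\},
\qquad \frac{q_\xi}{1-q_\xi}=\frac{cn}{m}\,w_\xi,
\end{equation}
with $c=1$. We allow any $c>0$, in order to cover the practice of replacing
$m$ by an effective sample size $m/c$ when the $X_j$'s are correlated.

\citet{rdc} studied both methods when $m/n\to\tau\in(0,\infty)$. Their
Theorem~4 gives asymptotic normality when the $X_j$'s form a reversible,
geometrically ergodic Markov chain. Their Theorem~5 states that the asymptotic
variances satisfy $\VN\preccurlyeq\VI$ (IS stands for importance sampling),
but only for IID $X_j$'s. They conjectured that the inequality extends to MCMC,
which is often the only available way of sampling from $\pi$.

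The IID case is now well understood. \citet{uehara} showed that the logistic
loss is optimal in a class containing the contrastive losses of \citet{pihlaja}.
This echoes older results on bridge sampling \citep{bennett,mengwong} and on
case-control studies \citep{qin}. The choice of $\pi$ is studied by
\citet{chehab}. For Markov chains, \citet{roy} give standard errors for logistic
estimators of normalising constants, and \citet{micaletto} gives finite-sample
bounds. It is known that the IID optimality arguments break down under
dependence, and effective sample sizes have been proposed as a correction
\citep{mengwong,roy}. We are not aware, however, of a proof or disproof of the
conjecture, nor of a sharp substitute for it.

Our first aim is to provide this substitute: a bound which reduces to Theorem~5
of \citet{rdc} in the IID case, and which cannot be improved for any given
kernel. Our second aim is to decide when dominance holds in all models. The
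constant $K$ that we obtain is that of the Kantorovich and Wielandt inequalities
\citep[Section~7.4]{hj}. Its use to measure the cost of a misspecified covariance
is classical in least squares theory \citep{bw}, and we borrow that idea. The
additional difficulty here is that the two estimators cannot be chosen freely,
since both are determined by the model. Much of our work consists in building
models that realise the extremal configurations for a prescribed kernel.

Section~\ref{sec:setup} contains the assumptions. Section~\ref{sec:comp} states
the comparison theorem and its sharpness. In Section~\ref{sec:fixed} we fix
$\tau$, settle the conjecture, and study the worst case as a function of $\tau$.
Section~\ref{sec:ex} works out an example on five states, and
Section~\ref{sec:concl} concludes. Proofs are collected in the appendix.

\section{Set-up and notations}\label{sec:setup}

The parameter space $\Theta$ is open in $\R^d$, the space $\mathcal X$ is a
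Borel subset of a Euclidean space, and $\pi$ is not a point mass. The model is
dominated by $\pi$. As in \citet{rdc}, $\pi$ need not belong to the model. The
two samples are independent, and $m/n\to\tau\in(0,\infty)$. The true parameter is
$\xi^\star=(\theta^\star,\nu^\star)$, and $\Es$, $\Vs$ denote expectation and
variance under $f_{\theta^\star}$. We set
\[
s_\xi=\nabla_\xi\log w_\xi=\begin{pmatrix}\nabla_\theta\log h_\theta\\1\end{pmatrix},
\qquad s=s_{\xi^\star},\qquad w=w_{\xi^\star}=f_{\theta^\star}/f_\psi .
\]
For functions, $\ip\cdot\cdot$ and $\|\cdot\|$ refer to $L^2(\pi)$, and
$\|\cdot\|_1$ to $L^1(\pi)$. The subspace of centred functions is $L^2_0$.
Integrals are with respect to $\pi$ unless another measure is shown.

We keep the two assumptions of \citet{rdc} on the model, and their labels.
\begin{description}
\item[(H4)] Outside a $\pi$-null set of $x$, which the $X_j$'s avoid, the map
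$\theta\mapsto\log h_\theta(x)$ is $C^2$ on a ball $U$ centred at
$\theta^\star$. The matrix $\Vs(\nabla_\theta\log h_{\theta^\star})$ is
invertible, and
\[
\int\Big(1+\sup_{U}|\nabla_\theta\log h_\theta|^2+\sup_U|\nabla^2_\theta\log h_\theta|\Big)
\sup_U h_\theta\,\dd\mu<\infty .
\]
\item[(I3)] $\int w^2|s|^2<\infty$.
\end{description}
Our assumption on the sampler is the following.
\begin{description}
\item[(X3)] $(X_j)_{j\ge1}$ is a Harris ergodic Markov chain with invariant
distribution $\pi$, whose kernel $P$ has operator norm $\|P\|<1$ on $L^2_0$.
\end{description}
Reversible, geometrically ergodic kernels satisfy $\|P\|<1$ \citep{rr,rt}.
Hence (X3) is weaker than Assumption (X2) of \citet{rdc}.

The asymptotic variance of the ergodic average of $f\in L^2_0$ is $\ip f{Af}$,
where
\begin{equation}\label{eq:A}
A=I+\sum_{l\ge1}(P^l+P^{*l})=(I-P^*)^{-1}(I-P^*P)(I-P)^{-1}.
\end{equation}
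The extreme integrated autocorrelation times, and the associated constant, are
\[
\alpha=\inf_{f\in L^2_0,\,\|f\|=1}\ip f{Af},\qquad
\beta=\sup_{f\in L^2_0,\,\|f\|=1}\ip f{Af},\qquad
K=\frac{(\alpha+\beta)^2}{4\alpha\beta}.
\]
By \eqref{eq:A}, $0<\alpha\le\beta<\infty$. IID sampling gives
$\alpha=\beta=K=1$. If $P$ is reversible, and $\lambda_-\le\lambda_+$ are the
extreme points of its spectrum on $L^2_0$, then $A=(I+P)(I-P)^{-1}$ and
\begin{equation}\label{eq:Klambda}
K=\frac{(1-\lambda_-\lambda_+)^2}{(1-\lambda_-^2)(1-\lambda_+^2)} .
\end{equation}
Some results require $c\le\beta$. For standard NCE ($c=1$) this holds whenever
$\pi$ has infinite support. Indeed, the lag-$l$ autocorrelation of the indicator
of a set of probability $\varepsilon$ is at least
$-\min\{\varepsilon/(1-\varepsilon),\|P\|^l\}$, and letting $\varepsilon\to0$
gives $\beta\ge1$. On a finite space it holds for reversible kernels with
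$\lambda_+\ge0$.

A \emph{weight} is a $C^1$ function $r:(0,\infty)\to(0,\infty)$. The associated
contrastive estimator \citep{pihlaja} is a root of
\[
\Psi_n(\xi)=\frac1n\sum_{i=1}^n\{r(w_\xi)s_\xi\}(Y_i)
-\frac1m\sum_{j=1}^m\{w_\xi\,r(w_\xi)s_\xi\}(X_j).
\]
Criterion \eqref{eq:is} corresponds to $r=1$. Criterion \eqref{eq:nce}
corresponds to $r(t)=\tau/(\tau+ct)$, with $m/n$ in place of $\tau$ at finite
$n$. Let
\[
\varphi_r=\Es[r(w)ss^T]^{-1}r(w)s,
\]
and write $\pI$ and $\pN$ in these two cases. More generally, let $\Phi$ be the
set of functions $\varphi:\mathcal X\to\R^{d+1}$ such that
$\int(w+w^2)|\varphi|^2<\infty$ and $\Es[\varphi s^T]$ is the identity matrix.
It contains $\pN$, and it contains $\pI$ under (I3). For $\varphi\in\Phi$, put
\[
\V(\varphi)=\Vs(\varphi)+\tau^{-1}\boldsymbol\Gamma(w\varphi),\qquad
\boldsymbol\Gamma(F)_{kl}=\ip{F_k-\textstyle\int F_k}{A(F_l-\textstyle\int F_l)}.
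\]
We set $\VN=\V(\pN)$, $\VI=\V(\pI)$ and $\VM=\Vs(\pI)$. For $c=1$ these are the
matrices of \citet{rdc}; the last is the variance of the exact MLE.

All our lower bounds are obtained within a simple class. A \emph{bounded model}
is an exponential family
\[
h_\theta=h_\psi\,w\,\exp(\theta^TS),\qquad\theta^\star=0,
\]
where $\int w=1$, the functions $\log w$ and $S$ are bounded, and
$S_1,\ldots,S_d,1$ are linearly independent in $L^2(\pi)$. Such a model is
identifiable and satisfies (H4) and (I3).

The next statement is a routine variant of Theorem~4 of \citet{rdc}. Its only
role is to confirm that the matrices above are asymptotic variances in all the
cases we consider.

\begin{prop}\label{prop:clt}
Assume (X3) and (H4). Consider NCE with any $c>0$, or MC-MLE under (I3), or any
weight in a bounded model. If $\hat\xi_n\to\xi^\star$ in probability and
$\Psi_n(\hat\xi_n)=o_{\mathbb P}(n^{-1/2})$, then
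$\sqrt n(\hat\xi_n-\xi^\star)$ converges in distribution to
$\mathcal N_{d+1}(0,\V(\varphi_r))$.
\end{prop}

\section{Comparison of asymptotic variances}\label{sec:comp}

\subsection{A two-sided bound}

The matrix $\V(\varphi)-\VM$ is positive semi-definite
(Lemma~\ref{lem:geom}); it is the price paid for simulation. In a direction
$a\in\R^{d+1}$, we define the \emph{gain} of NCE over a competitor
$\varphi\in\Phi$ as
\[
G_P=\frac{a^T\{\V(\varphi)-\VM\}a}{a^T\{\VN-\VM\}a}.
\]
Let $G_0$ be the same ratio computed with $cI$ in place of $A$. For standard NCE,
$G_0$ is the gain under IID sampling. For general $c$, it is the IID gain at the
effective ratio $\tau/c$. The denominators of $G_P$ and $G_0$ vanish in the same
directions, which we leave out. Unless we say otherwise, the competitor is
MC-MLE. For $G\ge1$, define
\[
\Lambda(G)=\Big(\sqrt{1+(K-1)(1-1/G)}+\sqrt{(K-1)(1-1/G)}\Big)^2 .
\]

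\begin{thm}\label{thm:main}
Under assumptions (X3) and (H4), we have $G_0\ge1$ for every competitor
$\varphi\in\Phi$. If $\alpha\le c\le\beta$, then
\begin{equation}\label{eq:main}
\frac{G_0}{\Lambda(G_0)}\le G_P\le G_0\,\Lambda(G_0).
\end{equation}
If (I3) holds and the competitor is MC-MLE, the left inequality only requires
$c\le\beta$, and the right inequality only requires $c\ge\alpha$.
\end{thm}

\begin{cor}\label{cor:K}
Under assumptions (X3), (H4) and (I3), if $c\le\beta$, then
\begin{equation}\label{eq:K}
\VN-\VM\preccurlyeq K\,(\VI-\VM),\qquad\text{and so}\qquad
\VN\preccurlyeq K\,\VI .
\end{equation}
Moreover $a^T\VN a\le a^T\VI a$ in every direction where $G_0\ge4K-3$.
If $\alpha\le c\le\beta$, the same statements hold with any $\V(\varphi)$,
$\varphi\in\Phi$, in place of $\VI$, and (I3) is not needed.
\end{cor}

For IID points and $c=1$ we have $K=1$, and we recover both Theorem~5 of
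\citet{rdc} and the optimality result of \citet{uehara}. The last sentence of
the corollary also gives a guarantee for the effective sample size correction:
if $c$ is the autocorrelation time of any function whatsoever, no competitor in
$\Phi$ beats NCE by more than a factor $K$.

When $\alpha\le1\le\beta$, bounding each variance separately and then applying
the IID theorem would give $\beta/\alpha$, both as the constant and as the
threshold. This is not of the right order for a fast chain. If the spectrum of a
reversible kernel has extreme points $0$ and $\lambda$, then
\[
\frac\beta\alpha=\frac{1+\lambda}{1-\lambda},\qquad\text{whereas}\qquad
K=\frac1{1-\lambda^2},\qquad 4K-3=\frac{1+3\lambda^2}{1-\lambda^2}.
\]
For $\lambda=0.2$, the possible loss is thus about $4\%$ rather than $50\%$.

\subsection{Sharpness}

Fix $\pi$, $P$ and $c$, and define the worst-case variance ratio
\[
W_\tau=\sup\frac{a^T\VN a}{a^T\VI a}.
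\]
The supremum is over all models satisfying (H4) and (I3), and all directions
for which the denominator is positive.

\begin{thm}\label{thm:sharp}
Let $P$ be any kernel satisfying (X3).
\begin{enumerate}
\item[(a)] If $c\le\beta$, then $\sup_{\tau>0}W_\tau=K$.
\item[(b)] If $\pi$ has infinite support, then for any $c>0$, every pair
$(G_0,G_P)$ which satisfies $G_0\ge1$ and \eqref{eq:main} is a limit of pairs of
gains of NCE over MC-MLE, as the model, the direction and $\tau$ vary.
\end{enumerate}
In both parts it suffices to use bounded models with $d\le2$, and directions
which involve $\theta$ only.
\end{thm}

The kernel in Theorem~\ref{thm:sharp} is prescribed, and is not part of the
construction. When $\pi$ has infinite support and $\alpha\le c\le\beta$, the
region \eqref{eq:main} is therefore exactly the closure of the set of possible
pairs. It depends on the kernel only through $\beta/\alpha$. Since
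$G/\Lambda(G)<1$ for $1<G<4K-3$, the threshold in Corollary~\ref{cor:K} is
optimal too.

\section{Comparison at a fixed ratio of sample sizes}\label{sec:fixed}

The models used for Theorem~\ref{thm:sharp} have a small $\tau$. We now ask what
happens when $\tau$ is prescribed as well.

\subsection{Dominance in all models}

\begin{thm}\label{thm:rigid}
Assume (X3), and fix $\tau>0$.
\begin{enumerate}
\item[(a)] If $\alpha=\beta$ and $c\le2\alpha$, then $\VN\preccurlyeq\VI$ in
every model satisfying (H4) and (I3).
\item[(b)] If $\alpha<\beta$, then for every $c>0$ there are bounded models with
$d=1$, and with $\sup|w-1|$ arbitrarily small, in which the asymptotic variance
for $\theta$ is strictly larger with NCE than with MC-MLE.
\item[(c)] Let $\pi$ be non-atomic, and let $r$ be a non-constant weight. Then
$\V(\varphi_r)\preccurlyeq\VI$ in all bounded models if and only if
$\alpha=\beta$ and $r(t)$ is proportional to $\tau/(\tau+ct)$ for some
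$c\in(0,2\alpha]$.
\end{enumerate}
\end{thm}

A reversible kernel has $\alpha=\beta$ only if $Pf=\lambda f+(1-\lambda)\int f$
on $L^2(\pi)$ for some constant $\lambda$. For $\lambda\ge0$, this is an IID
sampler which repeats its last value with a fixed probability. Part (b) shows
that the conjecture of \citet{rdc} is false for every other kernel that they
consider. It fails even when $\pi$ is almost equal to the distribution of the
data. By part (c), on a non-atomic space it cannot be rescued by changing the
loss. Part (c) is informative for IID sampling too: the only losses which always
match or improve on MC-MLE, apart from its own, are the logistic losses
\eqref{eq:nce} with $c\le2$.

\subsection{Worst case for large artificial samples}

In a fixed model, $\VN$ and $\VI$ both tend to $\VM$ as $\tau\to\infty$. Their
ratio need not tend to one uniformly over models. What matters is the behaviour
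of the chain on functions concentrated on small sets. For a unit vector
$z\in L^2_0$, let $\kappa(z)=\ip z{Az}\ip z{A^{-1}z}$. Kantorovich's inequality
states that $1\le\kappa(z)\le K$ and $\sup_z\kappa(z)=K$. Define
\[
K_\infty=\lim_{\varepsilon\downarrow0}\ \sup\big\{\kappa(z):\ z\in L^2_0,\ \|z\|=1,\
\|z\|_1\le\varepsilon\big\}.
\]

\begin{thm}\label{thm:tau}
Assume (X3), that $\pi$ is non-atomic, and that $c\le2\alpha$. Then
$K_\infty\le W_\tau\le K$ for every $\tau>0$, and
\[
\lim_{\tau\to0}W_\tau=K,\qquad\lim_{\tau\to\infty}W_\tau=K_\infty .
\]
\end{thm}

For standard NCE and a reversible kernel, the condition $c\le2\alpha$ reads
$\lambda_-\ge-1/3$. The next proposition describes $K_\infty$ for some common
samplers.

\begin{prop}\label{prop:samplers}
Assume (X3), that $\pi$ is non-atomic, and that $P$ is reversible.
\begin{enumerate}
\item[(a)] If $P$ is bounded from $L^p(\pi)$ to $L^2(\pi)$ for some
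$p\in[1,2)$, then $K_\infty=1$.
\item[(b)] Suppose that $P(x,\dd x')=p(x,x')\pi(\dd x')+\rho(x)\delta_x(\dd x')$,
and let $\rho_-$ and $\rho_+$ be the essential infimum and supremum of the
rejection probability $\rho$. Then
\[
K_\infty\ge\frac{(1-\rho_-\rho_+)^2}{(1-\rho_-^2)(1-\rho_+^2)} .
\]
\item[(c)] Suppose that $P$ is an independent Metropolis--Hastings kernel, whose
proposal has density $g$ with respect to $\pi$, with
$\operatorname{ess\,inf}g=1/M>0$. Then, for standard NCE and every $\tau>0$,
\[
W_\tau=K_\infty=K=\frac{M^2}{2M-1}.
\]
\end{enumerate}
\end{prop}

Case (a) includes Gaussian autoregressive kernels \citep{nelson}. For these,
under the condition of Theorem~\ref{thm:tau}, dominance is restored in the limit
$\tau\to\infty$. By contrast, for a Metropolis--Hastings kernel as in (b) whose
rejection probability is not constant, $W_\tau$ stays bounded away from one.

\section{Numerical example}\label{sec:ex}

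Let $\mathcal X=\{-2,-1,0,1,2\}$ and $\varepsilon,\lambda\in(0,1)$. Let $\pi$
put mass $1-\varepsilon$ at $0$ and $\varepsilon/4$ at each other point. We
sample from $\pi$ by independent Metropolis--Hastings, with proposal $g\pi$, where
\[
g(0)=1,\qquad g(\pm1)=1+\lambda,\qquad g(\pm2)=1-\lambda .
\]
We take the bounded model with $S(x)=\operatorname{sgn}(x)$,
$w(0)=1/\{2(1-\varepsilon)\}$, and $w=g/(2\varepsilon)$ elsewhere.

The rejection probability is $0$ at $\pm1$ and $\lambda$ at $\pm2$, and the
accepted moves have an even density. So $A$ multiplies an odd function by $1$ at
$\pm1$, and by $(1+\lambda)/(1-\lambda)$ at $\pm2$. The spectrum of $P$ lies in
$[0,\lambda]$ (see the proof of Proposition~\ref{prop:samplers}(c)), hence
$K=1/(1-\lambda^2)$. Put $\tau'=2\varepsilon\tau$. For any odd function $f$,
\[
\Vs(f)+\tau^{-1}\ip{wf}{A(wf)}=\Big(1+\frac{1+\lambda}{\tau'}\Big)\Es[f^2].
\]
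For $c=1$, the $\theta$-components of $\pI$ and $\pN$ are proportional to $S$ and
to $S/(\tau'+g)$, and are normalised by $\Es[fS]=1$. The variances for $\theta$
are therefore
\[
\VI_{11}=2\Big(1+\frac{1+\lambda}{\tau'}\Big),\qquad
\frac{\VN_{11}}{\VI_{11}}=1+\frac{\lambda^2(1-\lambda^2)}{(\tau'+1-\lambda^2)^2}.
\]
The ratio exceeds one for every $\tau$, and tends to $K$ as $\varepsilon\to0$;
see Table~\ref{tab}. For $\varepsilon=\lambda=1/2$ and $\tau=1$, the variances of
NCE and MC-MLE are $30/7$ and $9/2$ with IID points. With the chain they become
$260/49$ and $5$, in the opposite order.

\begin{table}[ht]
\centering
\begin{tabular}{c|ccc|c}
$\lambda$&$\tau'=1$&$\tau'=0.1$&$\tau'=0.01$&$K$\\\hline
0.5&1.06&1.26&1.32&1.33\\
0.9&1.11&2.83&4.85&5.26\\
0.99&1.02&2.36&22.82&50.25
\end{tabular}
\caption{Ratio $\VN_{11}/\VI_{11}$, computed from the exact formula.}\label{tab}
\end{table}

The mechanism is easy to see. NCE favours the states $\pm2$, where artificial
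points are more plentiful relative to the data. These are also the states where
the chain sticks. The effect does not depend on $\pi$ lying outside the model:
adding $\log w$ as a second sufficient statistic brings $\pi$ inside, and by
parity leaves both variances unchanged.

\section{Conclusion}\label{sec:concl}

For MCMC samples, our results say that: (a) NCE does not dominate MC-MLE in all
models, unless all functions have the same autocorrelation time; (b) its
worst-case loss is exactly $K$, which is close to one for fast chains; (c) an IID
gain of at least $4K-3$ always survives the dependence. The recommendation of NCE
by \citet{rdc} thus remains justified when its IID advantage is large, or when
the chain mixes quickly. Two questions are left open. We have found $W_\tau$ at
an intermediate $\tau$ only for kernels with $K_\infty=K$, and we have not
treated chains without a spectral gap.

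\appendix
\section{Proofs}

Except in Section~\ref{app:samplers}, the letters $x,y,z$ now denote elements of
$L^2_0$, always related by $y=x+z$.

\subsection{Technical lemmas}

The first lemma expresses variances through two quadratic forms on
$L^2(w\pi)\times L^2_0$:
\[
Q_P(p,x)=\Es[p^2]+\tau^{-1}\ip x{Ax},\qquad
Q_0(p,x)=\Es[p^2]+c\,\tau^{-1}\|x\|^2 .
\]
Fix $a\in\R^{d+1}$, with last coordinate $a_{d+1}$, and put $u=a^T\pI$ and
$v=a^T\pN$. For $f=a^T\varphi$ with $\varphi\in\Phi$, let
$Tf=(f-u,\ wf-a_{d+1})$.

\begin{lem}\label{lem:geom}
We have $a^T\{\V(\varphi)-\VM\}a=Q_P(Tf)$, and $Tv$ is $Q_0$-orthogonal to
$Tf-Tv$. Under (I3), put $x=wf-a_{d+1}$, $y=wu-a_{d+1}$ and $z=w(u-f)$. Then
$\int zs=0$, and
\begin{equation}\label{eq:diff}
\tau\,a^T\{\VI-\V(\varphi)\}a=2\ip{Ay}z-\ip z{Az}-\tau\int z^2/w .
\end{equation}
For $f=v$ we have in addition
\begin{equation}\label{eq:link}
\tau\int z^2/w=c\ip xz,
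\end{equation}
and the gains of NCE over MC-MLE are
\begin{equation}\label{eq:gains}
G_P=\frac{\ip y{Ay}}{c\ip xz+\ip x{Ax}},\qquad G_0=\frac{\|y\|^2}{\ip xy}.
\end{equation}
\end{lem}

\begin{proof}
We have $\Es[fs]=\Es[us]=\Es[vs]=a$. Hence the differences between $f$, $u$ and
$v$ are orthogonal in $L^2(w\pi)$ to the span $\mathcal S$ of the coordinates of
$s$. This span contains $1$, $u$ and $(1+cw/\tau)v$. It follows that
$\int wf=a_{d+1}$ and $\Vs(f)=\Vs(u)+\Es[(f-u)^2]$, which is the first claim. The
$Q_0$-inner product of $Tv$ and $Tf-Tv$ is
\[
\Es[(v-u)(f-v)]+\frac c\tau\Es[(wv-a_{d+1})(f-v)]
=\Es\big[(1+cw/\tau)v\,(f-v)\big]=0 .
\]
Under (I3), $Tu=(0,y)$ and $Tf=(-z/w,x)$, which gives \eqref{eq:diff}. For $f=v$,
\eqref{eq:link} is the orthogonality of $Tv$ and $Tu-Tv=(z/w,z)$. Inserting it in
$Q_P(Tv)$ and $Q_0(Tv)$ gives \eqref{eq:gains}.
\end{proof}

The second lemma is a planar inequality of Wielandt type. Since
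$\Lambda(G)+1/\Lambda(G)=2+4(K-1)(1-1/G)$, for $G_0\ge1$ and $G_P>0$ the double
inequality \eqref{eq:main} is equivalent to
\begin{equation}\label{eq:quad}
(G_P-G_0)^2\le4(K-1)\,G_P\,(G_0-1).
\end{equation}

\begin{lem}\label{lem:plane}
Let $Q$ and $Q'$ be positive definite quadratic forms such that
$\gamma\alpha Q\le Q'\le\gamma\beta Q$ for some $\gamma>0$. Let $X\neq0$ be
$Q$-orthogonal to $Z$. Then $G_0=Q(X+Z)/Q(X)$ and $G_P=Q'(X+Z)/Q'(X)$ satisfy
\eqref{eq:quad}.
\end{lem}

\begin{proof}
The case $Z=0$ is trivial. Otherwise, after scaling, we may write $Z=tE$, where
$(X,E)$ is $Q$-orthonormal. Let
$N=\left(\begin{smallmatrix}p&b\\b&q\end{smallmatrix}\right)$ be the matrix of
$Q'$ in this basis. Then
\[
G_0=1+t^2,\qquad G_P=\frac{p+2bt+qt^2}{p},\qquad
G_P-G_0=\frac tp\{2b+(q-p)t\}.
\]
Put $\ell=(2b,q-p)^T$. By the Cauchy--Schwarz inequality,
\[
\{2b+(q-p)t\}^2\le(p+2bt+qt^2)\,\ell^TN^{-1}\ell
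=p^2G_P\,\frac{(q-p)^2+4b^2}{pq-b^2}.
\]
The last fraction equals $(\mu_1-\mu_2)^2/(\mu_1\mu_2)$, where
$\mu_1,\mu_2\in[\gamma\alpha,\gamma\beta]$ are the eigenvalues of $N$. It is thus
at most $(\beta-\alpha)^2/(\alpha\beta)=4(K-1)$.
\end{proof}

The third lemma is a converse to Lemma~\ref{lem:geom}. It builds a model from a
pair of functions.

\begin{lem}\label{lem:real}
Let $r$ be a weight, let $\log w$ be bounded with $\int w=1$, and put $R=r(w)$.
Let $x,z\in L^2_0$ be bounded, with $y\ne0$ and
\begin{equation}\label{eq:constraints}
\int\frac{zy}{w}=0,\qquad\int\frac{zx}{wR}=0 .
\end{equation}
Then there are a bounded model with this $w$ and $d\le2$, and a direction $a$
with $a_{d+1}=0$, such that $a^T\pI=y/w$ and $a^T\varphi_r=x/w$. In this model,
\begin{equation}\label{eq:total}
\tau\,a^T\VI a=\tau\int\frac{y^2}w+\ip y{Ay},\qquad
\tau\,a^T\V(\varphi_r)a=\tau\int\frac{y^2+z^2}w+\ip x{Ax}.
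\end{equation}
For the NCE weight, the second condition in \eqref{eq:constraints} may be
replaced by \eqref{eq:link}.
\end{lem}

\begin{proof}
Put $u=y/w$, $v=x/w$ and $\mathcal S=\operatorname{span}(1,u,v/R)$. The function
$u$ is not constant, because $u\neq0$ and $\Es[u]=0$. So $\mathcal S$ has a basis
$s=(S_1,\ldots,S_d,1)^T$ with $d\in\{1,2\}$, which defines a bounded model. The
equality $\int z=0$ and \eqref{eq:constraints} say that $u-v$ is orthogonal to
$\mathcal S$ in $L^2(w\pi)$. We may thus set $a=\Es[us]=\Es[vs]$, and
$a_{d+1}=0$. Write $u=b^Ts$ and $v=R\,b'^Ts$. Then
$a=\Es[ss^T]b=\Es[Rss^T]b'$, that is, $u=a^T\pI$ and $v=a^T\varphi_r$. This gives
\eqref{eq:total}, since $\int x^2/w=\int(y^2+z^2)/w$. Finally, for NCE,
$1/(wR)=1/w+c/\tau$, and the first condition gives $\int zx/w=-\int z^2/w$.
\end{proof}

The last two lemmas solve the constraints \eqref{eq:constraints} for NCE. In the
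first, $\tau$ may be chosen freely.

\begin{lem}\label{lem:small}
Let $x,z\in L^2_0$ satisfy $x\ne0$, $\ip xz=0$ and $\pi(zy<0)>0$. There is a
sequence of bounded models with $d\le2$, of directions with $a_{d+1}=0$, and of
ratios $\tau$, along which
\[
G_0\to\frac{\|y\|^2}{\|x\|^2},\qquad G_P\to\frac{\ip y{Ay}}{\ip x{Ax}},\qquad
\frac{a^T\VN a}{a^T\VI a}\to\frac{\ip x{Ax}}{\ip y{Ay}} .
\]
\end{lem}

\begin{proof}
By approximating $(x,z+x/k)$, we find bounded centred pairs $(x_k,z_k)\to(x,z)$
with $\ip{x_k}{z_k}>0$. The integrals $I_k^\pm=\int(z_ky_k)_\pm$ converge to
$\int(zy)_\pm$. Both limits are positive, since $\pi(zy<0)>0$ and
$\int zy=\|z\|^2>0$. For large $k$, let $w_k$ be the density proportional to
$I_k^+$ on $\{z_ky_k\ge0\}$ and to $I_k^-$ elsewhere. Then $\int z_ky_k/w_k=0$,
and $\log w_k$ is bounded uniformly in $k$. Define $\tau_k>0$ by
\eqref{eq:link}. Since $\ip{x_k}{z_k}\to0$ and $z\neq0$, we have $\tau_k\to0$.
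Apply Lemma~\ref{lem:real}, and pass to the limit in \eqref{eq:gains} and
\eqref{eq:total}.
\end{proof}

\begin{lem}\label{lem:fixed}
Let $\pi$ be non-atomic. Let $\tau_k>0$ and $x_k,z_k\in L^2_0$ satisfy
$\ip{x_k}{z_k}=0$, $\|z_k\|=1$, $\sup_k\|x_k\|<\infty$ and
$\tau_k(\|y_k\|_1+\|z_k\|_1)^2\to0$. Then
\[
W_{\tau_k}\ge\frac{\ip{x_k}{Ax_k}}{\ip{y_k}{Ay_k}}-o(1).
\]
\end{lem}

\begin{proof}
We drop the index $k$, which is taken large, and write $L=\|y\|_1+\|z\|_1$ and
$\delta=\tau L^2$. Since $\|y\|\ge1$, changes of size $o(1)$ to $x$ and $z$ in
$L^2_0$ change the ratio in the statement by $o(1)$.

First replace $x$ by $x+\sqrt\delta\,z$. This makes $\ip xz$ equal to
$\sqrt\delta$, and multiplies $L$ by at most $2$. Next, by an arbitrarily small
change, make $x$ and $z$ bounded, centred, and zero on a common set $B$ of
positive probability: truncate them, set them to zero on a small set $B$, and
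recentre them on $B^c$. With $L$ and $\delta$ recomputed, we now have
\[
4\delta<c\ip xz=o(1).
\]
On $B^c$, set $w=(|y|+|z|+L)/(4L)$. Then
\begin{equation}\label{eq:offB}
\int_{B^c}w\le\frac12,\qquad\tau\int_{B^c}\frac{(|y|+|z|)^2}{w}\le4\delta .
\end{equation}
Let $J=\int_{B^c}zy/w$. Take disjoint sets $B_1,B_2\subset B$, each of
probability $\varepsilon<\pi(B)/2$, and centred functions $e_i$ with
$|e_i|=\mathbf 1_{B_i}$. For a constant $H>0$ to be chosen, redefine
\[
(z,y,w)=(e_1,\ 0,\ \varepsilon/H)\ \text{ on }B_1,\qquad
(z,y,w)=(e_2,\ -\operatorname{sgn}(J)e_2,\ \varepsilon/|J|)\ \text{ on }B_2,
\]
and $x=y-z$. If $J=0$, take $B_2$ empty. The functions stay centred, and move by
$O(\sqrt\varepsilon)$ in $L^2_0$. We now have $\int zy/w=0$, and
\[
\int\frac{z^2}w=\int_{B^c}\frac{z^2}w+|J|+H,\qquad
\int\frac{y^2}w=\int_{B^c}\frac{y^2}w+|J| .
\]
By \eqref{eq:offB}, $\tau(\int_{B^c}z^2/w+|J|)\le4\delta$. So, for small
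$\varepsilon$, equation \eqref{eq:link} has a solution $H>0$, which stays bounded
away from zero as $\varepsilon\to0$ with $k$ fixed. The integral of $w$ over
$B_1\cup B_2$ is then $O(\varepsilon^2)$. For $\varepsilon$ small enough, a
positive constant value of $w$ on the rest of $B$ gives $\int w=1$.
Lemma~\ref{lem:real} applies. In \eqref{eq:total}, the terms
$\tau\int y^2/w\le4\delta$ and $\tau\int z^2/w=c\ip xz$ are $o(1)$, which proves
the claim.
\end{proof}

\subsection{Proof of Theorem \ref{thm:main} and Corollary \ref{cor:K}}

By Lemma~\ref{lem:geom}, $G_P=Q_P(Tf)/Q_P(Tv)$ and $G_0=Q_0(Tf)/Q_0(Tv)\ge1$.
If $\alpha\le c\le\beta$, then $(\alpha/c)Q_0\le Q_P\le(\beta/c)Q_0$.
Lemma~\ref{lem:plane}, with $X=Tv$ and $Z=Tf-Tv$, gives \eqref{eq:main}.

Now let the competitor be MC-MLE, and let $c'$ be the point of $[\alpha,\beta]$
nearest to $c$. The form
\[
Q'(p,x)=(c'/c)\,\Es[p^2]+\tau^{-1}\ip x{Ax}
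\]
lies between $(\alpha/c)Q_0$ and $(\beta/c)Q_0$. So the ratio $Q'(Tu)/Q'(Tv)$
satisfies both bounds in \eqref{eq:main}. The first component of $Tu$ is zero,
hence $Q'(Tu)=Q_P(Tu)$. If $c\le\beta$, then $c'\ge c$ and $Q'(Tv)\ge Q_P(Tv)$,
so the lower bound passes to $G_P$. If $c\ge\alpha$, then $c'\le c$, and the upper
bound passes to $G_P$. This proves the theorem.

For the corollary, put $g=G_0/\Lambda(G_0)$ and $t=G_0-1$, so that
$(1-g+t)^2=4(K-1)gt$. Suppose that $g<1$. Then $t>0$. The left-hand side is at
least $4(1-g)t$, whence $g\ge1/K$. It is also larger than $t^2$, whence
$t<4(K-1)$. Therefore $G_P\ge1/K$ always, and $G_P\ge1$ when $G_0\ge4K-3$. In
the directions left out, $a^T(\VN-\VM)a=0$ and there is nothing to prove. The
second inequality in \eqref{eq:K} follows from $K\ge1$ and
$\VM\succcurlyeq0$.

Note also that, for $1<G_0<4K-3$, the value $G_P=1$ satisfies \eqref{eq:quad}
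strictly. Hence $g<1$ in this range, as claimed after Theorem~\ref{thm:sharp}.

\subsection{Proof of Theorem \ref{thm:sharp}}

If $\alpha<\beta$, pick unit vectors $e$ and $f$ in the spectral subspaces of $A$
for small disjoint neighbourhoods of $\alpha$ and $\beta$. Then
$\ip ef=\ip e{Af}=0$, and $\alpha'=\ip e{Ae}$, $\beta'=\ip f{Af}$ are as close to
$\alpha$, $\beta$ as we wish. Let $K'=(\alpha'+\beta')^2/(4\alpha'\beta')$.

\emph{Part (a).} The upper bound is Corollary~\ref{cor:K}. If $\alpha=\beta$, any
bounded model with $w=1$ gives $\VN=\VI$, and we are done. Otherwise, let
$\gamma=(\beta'-\alpha')/(\beta'+\alpha')\in(0,1)$, and
\[
x=e+f,\qquad z=\gamma(e-f),\qquad y=(1+\gamma)e+(1-\gamma)f .
\]
Then $\ip xz=0$, $\ip x{Ax}=\alpha'+\beta'$ and
$\ip y{Ay}=4\alpha'\beta'/(\alpha'+\beta')$. The ratio of the last two numbers is
$K'$, and the same is true if $e$ is replaced by $-e$. To conclude by
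Lemma~\ref{lem:small}, it remains to ensure that $\pi(zy<0)>0$.

If $e^2=f^2$ almost everywhere, rotate the pair $(e,f)$ by a small angle $t$,
keeping $\gamma$ fixed. This preserves $\ip xz=0$, and changes the ratio
arbitrarily little for either sign of $e$. The difference of the squares becomes
$2\sin(2t)\,ef$, which is not almost everywhere zero. We may thus assume that
$e^2\ne f^2$ with positive probability. As $\|e\|=\|f\|$, this implies
$\pi(|e|<|f|)>0$. After changing the sign of $e$ if necessary, the set
$\{|e|<|f|,\ ef\ge0\}$ has positive probability. On this set, $y$ has the sign of
$f$, and $z$ has the opposite sign.

\emph{Part (b).} If $\alpha=\beta$, let $(e,f)$ be any orthonormal pair in
$L^2_0$. By continuity it is enough to treat a target value $G_0>1$. In the plane
spanned by $e$ and $f$, let $D=\operatorname{diag}(\alpha',\beta')$, and let $O$
be the rotation by the acute angle $\vartheta$ with $\cos^2\vartheta=1/G_0$. For a
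unit vector $x$ in this plane, put $y=\sqrt{G_0}\,Ox$ and $z=y-x$. Then
$\ip xz=0$, $\|y\|^2=G_0$, and
\[
\frac{\ip y{Ay}}{\ip x{Ax}}=G_0\,\frac{x^TO^TDOx}{x^TDx}.
\]
As $x$ varies, the last fraction takes every value between the two eigenvalues
of $D^{-1}O^TDO$. This matrix has determinant one, and trace
\[
2\cos^2\vartheta+\Big(\frac{\alpha'}{\beta'}+\frac{\beta'}{\alpha'}\Big)\sin^2\vartheta
=2+4(K'-1)(1-1/G_0).
\]
So its eigenvalues tend to $\Lambda(G_0)^{\pm1}$ as $K'\to K$.

Since $\pi$ has infinite support, there are sets $B$ of arbitrarily small
positive probability. Set $x=2$ and $z=-1$ on $B$, recentre both functions, and
subtract from $z$ its projection on $x$. As $\pi(B)\to0$, the new pair tends to
the old one in $L^2_0$, and its values on $B$ tend to $(2,-1)$. Hence $zy<0$ on
$B$ when $\pi(B)$ is small, and Lemma~\ref{lem:small} completes the proof.

\subsection{Proof of Theorem \ref{thm:rigid}}

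Parts (b) and (c) turn on whether certain subspaces are invariant under $A$, in
the spirit of the criterion of \citet{kruskal} for the optimality of least
squares. We use twice the following fact: the eigenvectors of $A$, together with
zero, form a closed set, which is the whole of $L^2_0$ only if $\alpha=\beta$.

\emph{Part (a).} Let $A=\alpha I$ and $b=\tau/c$. By \eqref{eq:link},
$\ip xz=b\int z^2/w$. Since $y=x+z$, \eqref{eq:diff} becomes
\begin{equation}\label{eq:scalar}
\tau\,a^T\{\VI-\V(\varphi_r)\}a=\int z^2\Big(\alpha+\frac{2\alpha b-\tau}{w}\Big),
\qquad r(t)\propto\frac1{b+t}.
\end{equation}
This is non-negative when $2\alpha b\ge\tau$, that is, when $c\le2\alpha$. In a
bounded model, \eqref{eq:scalar} extends to $b=0$ by continuity.

\emph{Part (b).} By density, there is a bounded non-zero $S\in L^2_0$ which is
not an eigenvector of $A$. We may take $S\neq0$ almost everywhere. To see this,
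add $t\{\mathbf 1_B-\pi(B)\}$ to $S$, where $0<\pi(B)<1$. The zero sets obtained
for different $t$ are disjoint, so they are null for all but countably many $t$.
Normalise so that $\|S\|=1$, and let
\[
D=AS-\ip S{AS}S .
\]
Then $D\ne0$ is orthogonal to $1$ and $S$, so $SD$ is a non-zero element of
$L^2_0$. Choose a bounded $\zeta\in L^2_0$ with $\ip\zeta{SD}<0$.

Consider the bounded model with statistic $S$ and $w=1+\varepsilon\zeta$, and the
direction $a=(1,0)^T$. The functions $u$ and $v$ depend smoothly on
$\varepsilon$ in supremum norm, and both equal $S$ at $\varepsilon=0$. Let
$\mathcal S=\operatorname{span}(1,S)$ and $\gamma=c/(\tau+c)$. Since
$1+cw/\tau$ is proportional to $1+\varepsilon\gamma\zeta$, both $u$ and
$(1+\varepsilon\gamma\zeta)v$ belong to $\mathcal S$. Hence, for some fixed
$S'\in\mathcal S$,
\[
z=w(u-v)=\varepsilon(\gamma\zeta S+S')+O(\varepsilon^2),\qquad y=S+O(\varepsilon).
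\]
By Lemma~\ref{lem:geom}, $\ip Sz=0$, so $\ip{AS}z=\ip Dz$. Equation
\eqref{eq:diff} now gives
\[
\tau\,a^T(\VI-\VN)a=2\ip Dz+O(\varepsilon^2)
=2\varepsilon\gamma\ip\zeta{SD}+O(\varepsilon^2),
\]
which is negative for small $\varepsilon>0$.

\emph{Part (c).} Sufficiency is part (a). Conversely, assume that
$\V(\varphi_r)\preccurlyeq\VI$ in all bounded models. Call $y\in L^2_0$
\emph{diffuse} if it is bounded and its law under $\pi$ has no atom. Diffuse
functions are dense: add to a simple function a small multiple of a centred
uniform variable, which exists because $\pi$ is non-atomic. Call a positive
density $w$ \emph{admissible} if it takes finitely many values, each with positive
probability, and $R=r(w)$ is not constant.

\emph{Step 1: for $y$ diffuse and $w$ admissible,}
\begin{equation}\label{eq:span}
Ay\in\operatorname{span}\{1,\ y/w,\ y/(wR)\}.
\end{equation}
The three functions on the right are linearly independent. Indeed, $y$ is not
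constant on any level set of $w$, so a relation $c_0+y(c_1+c_2/R)/w=0$ forces
$c_1+c_2/R=0$, and then $c_0=c_1=c_2=0$. If \eqref{eq:span} fails, these three
functions and $Ay$ are independent. Their four inner products with a bounded
function can then be prescribed arbitrarily. Choose bounded functions $z_0$ and
$z_1$, both orthogonal to $1$ and $y/w$, with
\[
\ip{z_0}{y/(wR)}=0,\qquad\ip{z_0}{Ay}=-1,\qquad\ip{z_1}{y/(wR)}=1 .
\]
Put $z=\varepsilon z_0+tz_1$ and $x=y-z$. The first condition in
\eqref{eq:constraints} holds. The second reads $t=\int z^2/(wR)$, and has a
solution $t=O(\varepsilon^2)$ by the implicit function theorem. In the model given
by Lemma~\ref{lem:real}, the right-hand side of \eqref{eq:diff} equals
$-2\varepsilon+O(\varepsilon^2)$. This contradicts dominance.

\emph{Step 2: $\alpha=\beta$.} Fix $t_1$ with $r(t_1)\ne r(1)$. For any set $B$
of probability $1/3$, there is an admissible $w$ which equals $1$ outside $B$ and
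takes the value $t_1$ on part of $B$. By \eqref{eq:span}, $Ay$ is an affine
function of $y$ on $B^c$. Apply this to two disjoint sets $B$ and $B'$. The two
affine functions agree on $(B\cup B')^c$, where $y$ is not constant, so they are
the same. Thus $Ay$ is an affine function of $y$ on the whole space. As $y$ and
$Ay$ are centred, $y$ is an eigenvector. By density, $A=\alpha I$.

\emph{Step 3: the weight is logistic.} Relation \eqref{eq:span} now reads
$\alpha y=c_0+y(c_1+c_2/R)/w$. Arguing on each level set of $w$, we get
$\alpha w=c_1+c_2/r(w)$, and $c_2\neq0$ because $w$ is not constant. For any
$t>0$, some admissible $w$ takes the values $1$, $t_1$ and $t$. Hence $1/r$ is
affine on $(0,\infty)$. Being positive and non-constant, it is proportional to
$b+t$ for some $b\ge0$.

\emph{Step 4: $2\alpha b\ge\tau$.} Suppose not. Take disjoint sets $B_1,B_2$ of
probability $1/3$. Let $w$ be constant on each of them, with two distinct values
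smaller than $\min\{1,(\tau-2\alpha b)/\alpha\}$, and constant on the rest of the
space. Let $S=e_1+e_2$, where $e_i$ is centred and $|e_i|=\mathbf 1_{B_i}$. The
matrices $\Es[ss^T]$ and $\Es[Rss^T]$ are diagonal. For $a=(1,0)^T$, the
functions $a^T\pI$ and $a^T\varphi_r$ are therefore non-zero multiples of $S$ and
$RS$. So $z$ is non-zero and vanishes outside $B_1\cup B_2$. Then
\eqref{eq:scalar} is negative, a contradiction. We conclude that
$c=\tau/b\in(0,2\alpha]$.

\subsection{Proof of Theorem \ref{thm:tau}}

\emph{Upper bounds.} Take any model and direction, and let $x,y,z$ be as in
Lemma~\ref{lem:geom} with $f=v$. If $z=0$, the two variances are equal.
Otherwise scale $a$ so that $\|z\|=1$. The ratio $a^T\VN a/a^T\VI a$ is at most
$\max(1,1/G_P)$. Put $\sigma=\ip z{Az}$ and $g=\sigma z-Az$, so that
$\ip g{A^{-1}g}=\sigma\{\kappa(z)-1\}$. We have $\ip xz\ge0$ by \eqref{eq:link},
and $c\le2\alpha\le2\sigma$. Using $x=y-z$ and the Cauchy--Schwarz inequality,
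\begin{align*}
c\ip xz+\ip x{Ax}&\le2\sigma\ip xz+\ip x{Ax}=\ip y{Ay}+2\ip yg-\sigma\\
&\le\ip y{Ay}+2\sqrt{\sigma\{\kappa(z)-1\}\ip y{Ay}}-\sigma
\le\kappa(z)\ip y{Ay}.
\end{align*}
By \eqref{eq:gains}, $1/G_P\le\kappa(z)$. In particular $W_\tau\le K$.

Fix $\varepsilon>0$. If $\|z\|_1>\varepsilon$, then $\int z^2/w\ge\varepsilon^2$
by the Cauchy--Schwarz inequality, because $\int w=1$. By \eqref{eq:link},
$\|y\|\ge\ip yz\ge\tau\varepsilon^2/c$. On the other hand, expanding
\eqref{eq:gains} gives
\[
\frac1{G_P}\le1+\frac{(c+2\beta)\|y\|+\beta}{\alpha\|y\|^2}.
\]
This bound tends to one as $\tau\to\infty$, uniformly over the cases with
$\|z\|_1>\varepsilon$. In the remaining cases we use $1/G_P\le\kappa(z)$. Letting
$\varepsilon\to0$, we obtain $\limsup_{\tau\to\infty}W_\tau\le K_\infty$.

\emph{Lower bounds.} The choice $w=1$ shows that $W_\tau\ge1$. For a unit vector
$z\in L^2_0$ with $\kappa(z)>1$, put $\sigma=\ip z{Az}$ and
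\[
y=\frac{\sigma A^{-1}z-z}{\kappa(z)-1},\qquad x=y-z .
\]
Then $\ip yz=1$, $\ip y{Az}=0$ and $\ip y{Ay}=\sigma/\{\kappa(z)-1\}$. Hence
\[
\ip xz=0,\qquad\ip x{Ax}=\ip y{Ay}+\sigma=\kappa(z)\ip y{Ay}.
\]
Lemma~\ref{lem:fixed}, with this fixed pair and any sequence $\tau_k\to0$, gives
$\liminf_{\tau\to0}W_\tau\ge\kappa(z)$. Taking the supremum over $z$ yields
$W_\tau\to K$.

Finally fix $\tau$, and suppose that $K_\infty>1$. Take unit vectors $z_k$ with
$\|z_k\|_1\to0$ and $\kappa(z_k)\to K_\infty$. The corresponding $x_k$ and $y_k$
are bounded in $L^2_0$. By \eqref{eq:A},
\[
A^{-1}=(I-P)\sum_{l\ge0}(P^*P)^l\,(I-P^*),
\]
and the series converges in operator norm on $L^2_0$. The Markov operators $P$
and $P^*$ are contractions for $\|\cdot\|_1$, and $\|\cdot\|_1\le\|\cdot\|$. So,
for every integer $N$,
\[
\|A^{-1}z_k\|_1\le4N\|z_k\|_1+\frac{4\|P\|^{2N}}{1-\|P\|^2}.
\]
It follows that $\|y_k\|_1\to0$. Lemma~\ref{lem:fixed}, with $\tau_k=\tau$, gives
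$W_\tau\ge K_\infty$.

\subsection{Proof of Proposition \ref{prop:clt}}

Let $r_n$ be the weight used at sample size $n$; it differs from $r$ only for
NCE. In each of the three cases, $r_n(t)$ and $tr_n'(t)$ are bounded, and converge
uniformly to $r(t)$ and $tr'(t)$, over the values taken by $w_\xi$ for $\xi$ near
$\xi^\star$. By (H4), the terms of the Jacobian of $\Psi_n$ therefore have
integrable envelopes. The uniform law of large numbers for ergodic sequences
\citep[Lemma~4]{rdc} shows that this Jacobian converges almost surely, uniformly
near $\xi^\star$, to a continuous limit. At $\xi^\star$, the terms containing
$\nabla\{r(w_\xi)s_\xi\}$ cancel, and the limit is the invertible matrix
$-\Es[r(w)ss^T]$.

Write $\Delta_n(F)=n^{-1}\sum_iF(Y_i)-m^{-1}\sum_j(wF)(X_j)$, so that
$\Psi_n(\xi^\star)=\Delta_n(r_n(w)s)$. If the chain is stationary, $\Delta_n(F)$
is centred, and $\|P\|<1$ gives
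$n\,\mathbb E|\Delta_n(F)|^2\le C\int(w+w^2)|F|^2$. This integral is finite for
$F=r(w)s$, and $r_n/r\to1$ uniformly. Hence
$\Psi_n(\xi^\star)=\Delta_n(r(w)s)+o_{\mathbb P}(n^{-1/2})$. The central limit
theorem holds for every function in $(I-P)L^2_0=L^2_0$ \citep{gl}. The result
follows from the independence of the two samples and a Taylor expansion.

A Harris ergodic chain converges in total variation from any initial law. It can
thus be coupled with a stationary copy so that the two agree after an almost
surely finite time \citep{goldstein}. The terms before that time do not affect
the limits above.

\subsection{Proof of Proposition \ref{prop:samplers}}\label{app:samplers}

If $e_k\in L^2_0$ are unit vectors with $Pe_k-\lambda e_k\to0$, then $\lambda$
belongs to the spectrum of $P$. With $\sigma=(1+\lambda)/(1-\lambda)$, we have
$A-\sigma I=2(1-\lambda)^{-1}(I-P)^{-1}(P-\lambda I)$, and so
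\begin{equation}\label{eq:approx}
Ae_k-\sigma e_k\to0,\qquad A^{-1}e_k-\sigma^{-1}e_k\to0 .
\end{equation}

\emph{Part (a).} If $\|z_k\|=1$ and $\|z_k\|_1\to0$, then $z_k\to0$ in $L^p(\pi)$
by H\"older's inequality. Hence $Pz_k\to0$ in $L^2_0$, and \eqref{eq:approx} with
$\lambda=0$ gives $\kappa(z_k)\to1$.

\emph{Part (b).} We may assume that $\rho_-<\rho_+$. For small $\eta>0$, choose
disjoint sets $B_\pm\subset\{|\rho-\rho_\pm|\le\eta\}$ with
$0<\pi(B_\pm)\le\eta$. On each of them there is an orthogonal sequence $(f_l)$ of
centred functions with $|f_l|=\mathbf 1_{B_\pm}$ (Rademacher functions). This
sequence tends to zero weakly in $L^2(\pi)$ and is uniformly bounded, so its
integral against any integrable function tends to zero. Thus
$\int p(x,x')f_l(x')\pi(\dd x')\to0$ for each point $x$. These integrals are
bounded by one, so the convergence also holds in $L^2(\pi)$. Normalising $f_l$ for
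large $l$ gives unit vectors $e_\pm\in L^2_0$, supported on $B_\pm$, with
$\|Pe_\pm-\rho_\pm e_\pm\|\le2\eta$.

The unit vector $z=(e_-+e_+)/\sqrt2$ satisfies $\|z\|_1\le\sqrt{2\eta}$. Put
$\sigma_\pm=(1+\rho_\pm)/(1-\rho_\pm)$. By \eqref{eq:approx}, as $\eta\to0$,
\[
\kappa(z)\to\frac{(\sigma_-+\sigma_+)^2}{4\sigma_-\sigma_+}
=\frac{(1-\rho_-\rho_+)^2}{(1-\rho_-^2)(1-\rho_+^2)} .
\]

\emph{Part (c).} The link between the spectrum of this kernel and its rejection
probabilities goes back to \citet{liu}; we need only the following bounds. We have
\[
p(x,x')=\min\{g(x),g(x')\}=\int_0^\infty\mathbf 1\{g(x)>t\}\,\mathbf 1\{g(x')>t\}\,\dd t,
\]
so $P$ is positive semi-definite, and $\alpha\ge1$. Since $p\ge1/M$, the operator
$P$ acts on $L^2_0$ as $1-1/M$ times a $\pi$-invariant Markov kernel. Its spectrum
thus lies in $[0,1-1/M]$. As $K$ increases with $\beta/\alpha$,
\eqref{eq:Klambda} gives $K\le M^2/(2M-1)$.

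Moreover $\rho=1-F(g)$, where $F(t)=\int\min(t,g)$ is continuous and
non-decreasing. We have $F(1/M)=1/M$, and $F(t)\to1$ as $t$ increases to
$\operatorname{ess\,sup}g$. Hence $\rho_-=0$ and $\rho_+=1-1/M$. Part (b) gives
$K_\infty\ge M^2/(2M-1)$, and Theorem~\ref{thm:tau} completes the proof.

\end{document}
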